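# Isoperimetric Length Decides Which Oscillator Networks Can Share One Coupling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A reusable coupling law should drive oscillators to a prescribed rhythm from almost every initial state, without being redesigned as the network grows. Existing guarantees for phase oscillators require either very high connectivity or a coupling function tuned to the number of nodes. Here we determine which networks can share a law and how complex that law must be. Both answers are given by one graph invariant, the isoperimetric length $s(G)$. A family of undirected networks admits a common odd coupling function that tolerates a small proportion of added links if and only if $s$ is bounded on the family. One explicit trigonometric polynomial with $O(s\log s)$ harmonics produces every target pattern, from almost every initial state, on every connected network of length at most $s$. This order, including the logarithm, is optimal among all trigonometric couplings. In particular, a single law serves all expanders of any given positive conductance, and all connected graphs of any given positive relative minimum degree. The law can be realized on Hopf oscillators by two signed attention heads, at arbitrarily weak coupling.

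## 1 Introduction

A walking animal coordinates its limbs through oscillating circuits that communicate with only a few neighbors. Engineers copy this arrangement in central pattern generators, where a gait is stored as a list of desired phase lags [1]. Making the desired pattern locally stable is easy. The difficulty is that the same network may also stabilize unwanted patterns, such as twisted waves on a ring [2]. This leads to a basic design question: when can one local rule exclude every unwanted pattern on networks of all sizes?

Chen, Chen, Gong, Fan and Xu recently approached this question by learning the rule [3]. Their Swarm-Inspired Emergent Synchronizer (SIES), trained on eight nodes, forms unseen patterns on much larger ring lattices and small-world networks. Their theorem establishes local stability of a traveling wave on complete graphs. They leave open the problem of finding graph conditions for reachability and scale generalization.

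Two lines of theory bear on this problem. The first fixes sinusoidal coupling and asks which graphs synchronize from almost every initial state. The sharp minimum-degree threshold is $(0.6929\ldots)(N-1)$ [4]. Sufficiently strong spectral expansion also suffices [5, 6], but expansion alone does not, since random cubic graphs fail [7]. The second line changes the coupling function. Sarlette and Sepulchre [8] and Mallada and Tang [9] showed that a function close to a sawtooth synchronizes every connected graph on $N$ nodes. Their results are the closest precedents for ours. However, the function must decrease outside an interval of width $O(1/N)$, and no single smooth function meets this condition for all $N$.

Size-independent criteria for general interactions are available on complete graphs [10]. Other guarantees leave the phase model, by exchanging auxiliary variables [11] or by coupling strongly enough to overcome amplitude regulation [12].

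We show that the relevant parameter is an isoperimetric length, which measures how well a network can be divided into weakly connected pieces. It characterizes the families that can robustly share an odd coupling law, and it gives the worst-case number of harmonics up to a constant factor. Formal statements are in Methods, and proofs are in the Supplementary Information (SI).

## 2 Results

### 2.1 One Explicit Law Generalizes Across Scales, Topologies and Targets

Divide a network into $k$ parts, and compare the smallest volume of a part with the largest boundary of a part. Let $r_k$ be the largest achievable ratio. The isoperimetric length is

$$s(G)=\min_{2\le k\le N}k\max(1,r_k).$$

It is of order $N$ for a ring, but it remains bounded on many families of growing networks.

We construct a trigonometric polynomial $f_M$ of degree less than $M$ that works whenever $s(G)\le cM/\log M$ (Theorem 1). Almost every initial state converges exactly to the target pattern, up to a common rotation. Each node uses only its own phase and target lag and those of its neighbors. Lemma 1 gives the following consequences.

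| Connected networks | Bound on $s(G)$ | Sufficient number of harmonics |
|---|---|---|
| Conductance at least $h$ | $2/h$ | $O(h^{-1}\log(2/h))$ |
| Unweighted, minimum degree at least $\mu N$ | $6/\mu$ | $O(\mu^{-1}\log(2/\mu))$ |
| $k$-th normalized Laplacian eigenvalue at least $\lambda$ | $2k/\lambda$ | $O((k/\lambda)\log(2k/\lambda))$ |

**Sparse expanders.** Any fixed positive conductance suffices. For fixed $d\ge3$, a random $d$-regular graph has normalized spectral gap at least $1-2\sqrt{d-1}/d-o(1)$ with high probability [13], and hence $s(G)\le80$. One polynomial therefore works with high probability for every such $d$. This includes $d=3$, where sinusoidal coupling fails.

**Ring lattices and small worlds.** With $M$ harmonics, the sufficient relative minimum degree falls from $0.6929\ldots$ to $O(\log M/M)$. A ring lattice of degree $k_n$ has length between $N/k_n$ and $6N/k_n$. This is the same ratio that organizes the sparsity experiments in [3]. Standard Watts–Strogatz rewiring [14] leaves every degree at least $k_n/2$. One law thus covers all connected outcomes with $k_n\ge0.3N$, at every size and rewiring probability.

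**Modular networks.** The third row allows a bounded number of communities with arbitrarily weak links between them. No lower bound on the ordinary spectral gap is required.

### 2.2 Bounded Isoperimetric Length Characterizes Robust Generalization

Some families synchronize for fragile reasons. Sinusoidal coupling works on every path, but one extra link turns a long path into a multistable ring. We therefore ask that a law continue to work when links are added, provided that each weighted degree grows by at most a small fixed proportion.

Under this requirement, an arbitrary family of networks shares an odd $C^1$ coupling law if and only if its isoperimetric length is bounded (Theorem 2). Moreover, if any such law exists, then one of the polynomials $f_M$ also works. Learning a different odd coupling function cannot enlarge the collection of families on which robust generalization is possible.

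### 2.3 The Number of Harmonics Is Optimal

Every trigonometric coupling of degree $M$ fails on some unweighted regular graph of length $O(M/\log M)$ (Theorem 3). This holds even for couplings that are not odd, whose dynamics need not have an energy function. The optimal number of harmonics for the class $\{G:s(G)\le s\}$ is therefore $\Theta(s\log s)$.

The logarithm has a simple origin. A link destabilizes an unwanted pattern when the coupling function has negative slope at that link's phase difference. A network can place these links at any of about $\log M$ dyadic scales, so the available negative slope must be shared among all of them.

### 2.4 Two Signed Attention Heads Realize the Law on Hopf Oscillators

The law can be implemented with messages of the form used in SIES, in which signed scores multiply linear images of neighboring states. One head passes the neighbor's state, and a second passes that state rotated by a quarter turn. With explicit polynomial scores, the full planar system reaches the target phase pattern at all sufficiently small positive coupling strengths (Theorem 4). The allowed range of strengths does not depend on $N$.

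The single unrotated head in the reduced phase model of [3] would not suffice. On two nodes, that model gives $\dot\delta=-(e_{12}+e_{21})\sin\delta$. Even bounded state-dependent scores cannot move $\delta$ across $0$ or $\pi$.

## 3 Discussion

Scale generalization in this model is a geometric property of the network family. An unwanted stable pattern carries a constant current around the phase circle. For our law, stability forces a large volume of nodes to accompany this current. Cutting the circle then divides the graph into pieces with large volume and small boundary. Conversely, sufficiently many such pieces can be joined by weak links into a ring that traps a twisted wave.

Several ingredients come from earlier work. Sawtooth-like coupling and instability tests along cuts appear in [8, 9]. Testing the Hessian with sines and cosines of the phases follows [15]. Twisted states on circulant graphs are a standard source of counterexamples [2, 16], and $r_k$ is a variant of the reciprocal of multiway conductance [17]. The new steps are the multiscale law, the conversion of a stable current into a graph partition, and the matching lower bound.

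The results have limits. The constant in Theorem 1 has not been optimized and is far from practical. We assume identical frequencies and fixed undirected graphs, and we do not bound convergence time. Theorem 3 concerns the whole class of a given length, so particular subclasses may need fewer harmonics. Finally, the theorems concern a designed law and do not certify the trained SIES model. Quantitative convergence and directed networks are natural next questions.

## 4 Methods

### 4.1 Basic Formulations

A *network* is a finite connected graph on $N\ge2$ nodes, with weights $w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, and degrees $d_i=\sum_jw_{ij}$. Sums over $e=\{i,j\}$ count each edge once. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

Given target lags $\theta_i$, a strength $\kappa>0$ and a $C^1$ function $f:\mathbb T\to\mathbb R$, consider

$$\dot\varphi_i=\omega_0+\frac{\kappa}{d_i}\sum_jw_{ij}f(\varphi_j-\varphi_i-\theta_j+\theta_i).$$

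This encoding of targets is standard [1]. Setting $\psi_i=\varphi_i-\theta_i-\omega_0t$ and rescaling time gives

$$\dot\psi_i=\frac1{d_i}\sum_jw_{ij}f(\psi_j-\psi_i).\tag{1}$$

We say that $f$ *synchronizes* $G$ if all differences $\psi_i-\psi_j$ tend to zero in $\mathbb T$ for almost every initial state. Equivalently, every target is reached from almost every initial state, for every $\kappa>0$.

### 4.2 Isoperimetric Length

For a set $S$ of nodes, let $\operatorname{vol}(S)=\sum_{i\in S}d_i$ and $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. Define

$$r_k(G)=\max_{S_1,\dots,S_k}\frac{\min_a\operatorname{vol}(S_a)}{\max_a\operatorname{cut}(S_a)},\qquad s(G)=\min_{2\le k\le N}k\max\{1,r_k(G)\},$$

where the first maximum is over partitions into $k$ nonempty sets. The conductance is $h(G)=1/r_2(G)$. The normalized Laplacian has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$.

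An *$\varepsilon$-extension* of $G$ is a network on the same nodes with $w'_{ij}\ge w_{ij}$ and $d'_i\le(1+\varepsilon)d_i$ for all $i,j$.

### 4.3 Construction of the Coupling Law

The Fejér kernel is

$$F_n(\delta)=\sum_{|l|<n}\Big(1-\frac{|l|}{n}\Big)e^{\mathrm il\delta}=\frac{\sin^2(n\delta/2)}{n\sin^2(\delta/2)}.$$

For $M=2^m$ with $m\ge6$, put

$$Q=\frac1m\sum_{j=0}^{m-1}F_{2^j},\qquad f_M(\delta)=\int_0^\delta(2F_M-1-Q)=\sum_{n=1}^{M-1}b_n\sin n\delta.\tag{2}$$

The integrand is even and has mean zero, so the last equality defines real coefficients $b_n$. Call an odd $C^1$ function $f$ on $\mathbb T$ *admissible* if $\|f'-f_M'\|_\infty\le1/4$.

We allow a different admissible function $f_e=f_{ij}=f_{ji}$ on each edge. Then (1) reads $d_i\dot\psi_i=-\partial_iE$, where

$$E(\psi)=\sum_{e=\{i,j\}}w_eU_e(\psi_j-\psi_i),\qquad U_e(\delta)=\int_0^\delta f_e.$$

A *second-order point* is a critical point with positive semidefinite Hessian.

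**Theorem 1.** *Let $M=2^m$ with $m\ge6$, and let $G$ be a network with $s(G)\le10^{-7}M/m$. For any admissible edge functions, all phases coincide at every second-order point of $E$. In particular, $f_M$ synchronizes $G$.*

The proof is in SI Section B.

### 4.4 Characterization and Optimality

**Theorem 2.** *For any family $\mathcal G$ of networks, the following are equivalent.*

1. *For some $\varepsilon>0$, one odd $C^1$ function synchronizes every $\varepsilon$-extension of every member of $\mathcal G$.*
2. *Some $f_M$ synchronizes every $1$-extension of every member of $\mathcal G$.*
3. $\sup_{G\in\mathcal G}s(G)<\infty$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For $M\ge2$, every real trigonometric polynomial of degree at most $M$ fails to synchronize some connected unweighted circulant graph $G$ with $s(G)\le CM/\log M$.*

*Consequently, the least degree of a trigonometric polynomial that synchronizes all networks with $s(G)\le s$ is $\Theta(s\log s)$ as $s\to\infty$.*

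The proofs are in SI Sections C and D.

### 4.5 Realization on Hopf Oscillators

Write planar states as $z_i\in\mathbb C$, and let $q_i=e^{\mathrm i\theta_i}$. With $b_n$ from (2) and $\beta>0$, consider

$$\dot z_i=\big(\beta(1-|z_i|^2)+\mathrm i\omega_0\big)z_i+\frac\kappa{d_i}\sum_jw_{ij}\alpha_{ij}z_j,\qquad
\alpha_{ij}=\sum_{n=1}^{M-1}b_n(q_i\bar q_j)^n(\bar z_iz_j)^{n-1}.\tag{3}$$

The real and imaginary parts of $\alpha_{ij}$ are the two attention scores.

**Theorem 4.** *For each $M=2^m$ with $m\ge6$, there is $\kappa_M>0$ with the following property. Suppose that $s(G)\le10^{-7}M/m$ and $0<\kappa\le\kappa_M\beta$. For every target and almost every initial state with $\max_i|z_i|<2$, the amplitudes in (3) converge to positive limits, and*

$$\arg z_j-\arg z_i\longrightarrow\theta_j-\theta_i\quad\text{in }\mathbb T\text{ for all }i,j.$$

The proof is in SI Section E.

# Supplementary Information

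## A Basic Formulas

**Convergence principle.** We use two published results.

- Every precompact forward trajectory of a real-analytic gradient flow converges to a critical point [18].
- For a $C^1$ self-map of a manifold with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set [19].

Applying the second result to the time-one map shows that almost every precompact trajectory of an analytic gradient flow converges to a second-order point.

**Lemma 1.**

*(a) $s(G)\le N$, $s(G)\le2/h(G)$, and $s(G)\le2k/\lambda_k$ for $2\le k\le N$.*

*(b) An unweighted network of minimum degree $d$ has $s(G)\le6N/d$. A ring lattice of degree $d$ has $s(G)\ge N/d$.*

*(c) An $\varepsilon$-extension $G'$ of $G$ has $s(G')\le(1+\varepsilon)s(G)$.*

**Proof.** (a) The first two bounds follow from $r_N\le1$ and $r_2=1/h\ge1$. If $u$ takes the value $u_a$ on the part $S_a$, then

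$$\sum_ew_e(u_i-u_j)^2\le2\sum_au_a^2\operatorname{cut}(S_a),\qquad\sum_id_iu_i^2=\sum_au_a^2\operatorname{vol}(S_a).$$

The min-max principle gives $r_k\le2/\lambda_k$. Also $1\le2/\lambda_k$.

(b) Let $k=\lceil2N/d\rceil\le3N/d$. If $k>N$, use (a). Otherwise, every partition into $k$ parts has a part with at most $d/2$ nodes. Its cut is at least half its volume, so $r_k\le2$.

For a ring lattice and any $k$, use $k$ intervals, each with at least $N/(2k)$ nodes. Each cut is at most $(d/2)(d/2+1)\le d^2/2$, so $kr_k\ge N/d$.

(c) Cuts do not decrease, and volumes grow by a factor of at most $1+\varepsilon$. ∎

**Lemma 2.** *Every admissible $f$ satisfies $0\le f\le2\pi$ on $[0,\pi]$, and*

$$\begin{aligned}
f(\delta)&\ge\tfrac12\min(M\delta,1)&&(0\le\delta\le\pi/2),&&\text{(A.1)}\\
f'(\delta)&\le-\tfrac12&&(\pi/2\le\delta\le\pi),&&\text{(A.2)}\\
\delta f'(\delta)&\le4\pi f(\delta)&&(0\le\delta\le\pi/2),&&\text{(A.3)}\\
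\delta^2f'(\delta)+\frac{\delta f(\delta)}{20m}&\le\frac{20}M&&(0\le\delta\le\pi).&&\text{(A.4)}
\end{aligned}$$

**Proof.** On $(0,\pi]$, the formula for $F_n$ gives

$$0\le F_n(\delta)\le\min\Big(n,\frac{\pi^2}{n\delta^2}\Big),\qquad F_n(\delta)\ge\frac{4n}{\pi^2}\ \text{ if }\delta\le\frac\pi n.$$

We also have $\int_0^\pi F_n=\pi$, $0\le Q\le M/m$, $f(0)=f(\pi)=0$, and

$$2F_M-Q-\tfrac54\le f'\le2F_M-Q-\tfrac34.$$

For $\delta\le\pi/M$, these bounds give $f'\ge8M/\pi^2-M/m-5/4\ge M/2$. For $\pi/M\le\delta\le\pi/2$, use $\int_\delta^\pi F_M\le(2/M)\cot(\delta/2)\le4/(M\delta)$ to obtain

$$f(\delta)\ge\int_\delta^\pi(1+Q-2F_M)-\frac\delta4\ge\pi-\frac{5\delta}4-\frac8{M\delta}.$$

The last expression is concave. Since $M\ge64$, it exceeds $1/2$ at both endpoints. This proves (A.1).

On $[\pi/2,\pi]$ we have $F_M\le2/M$, which gives (A.2). Together, (A.1) and (A.2) imply $f\ge0$. Integrating $f'\le2F_M$ gives $f\le2\pi$. Next,

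$$\delta f'(\delta)\le2\min\Big(M\delta,\frac{\pi^2}{M\delta}\Big)\le2\pi\min(M\delta,1),$$

so (A.3) follows from (A.1).

Finally, $\delta^2f'\le2\pi^2/M-\delta^2Q$. If $\delta\le\pi/M$, then $\delta f/(20m)\le1/(6M)$, and (A.4) follows. If $\delta>\pi/M$, there is a dyadic $n\in\{1,2,\dots,M/2\}$ with $\pi/(2\delta)<n\le\pi/\delta$. Its contribution to $Q$ gives

$$\delta^2Q(\delta)\ge\frac{2\delta}{\pi m}\ge\frac{\delta f(\delta)}{20m},$$

and (A.4) follows again. ∎

## B Proof of Theorem 1

Suppose that $\psi$ is a second-order point whose phases do not all coincide. We show that $s(G)>10^{-7}M/m$. The hypotheses on $\psi$ are

$$\sum_jw_{ij}f_{ij}(\psi_j-\psi_i)=0\quad\text{for all }i,\tag{B.1}$$

$$\sum_{e=\{i,j\}}w_ef_e'(\delta_e)|u_i-u_j|^2\ge0\quad\text{for all }u\in\mathbb C^N.\tag{B.2}$$

Here $\delta_e\in[0,\pi]$ is the circular distance between $\psi_i$ and $\psi_j$. Let $A_e$ be the shorter open arc between these phases. Choose either arc if $\delta_e=\pi$, and let $A_e$ be empty if $\delta_e=0$. Edges with $\delta_e=0$ are omitted from sums that divide by $\delta_e$.

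Call $t\in\mathbb T$ *regular* if it is not one of the phases. For regular $t$, define

$$J(t)=\sum_{e:\,t\in A_e}w_ef_e(\delta_e),\qquad W(t)=\sum_{e:\,t\in A_e}w_e,\qquad\rho(t)=\sum_{e:\,t\in A_e}\frac{w_e}{\delta_e}.$$

These functions are constant between consecutive phases. For a finite union of arcs $B$, write $|B|$ for its length and put

$$V(B)=\int_B\rho(t)\,dt=\sum_ew_e\frac{|A_e\cap B|}{\delta_e}.$$

**Step 1: The current is constant.** As $t$ passes a phase $x$, the sum $J(t)$ gains the arcs that begin at $x$ and loses those that end there. By oddness, its jump is

$$\sum_{i:\,\psi_i=x}\sum_jw_{ij}f_{ij}(\psi_j-\psi_i),$$

which vanishes by (B.1). Thus $J(t)$ equals a constant $J\ge0$. Integration gives

$$\sum_ew_ef_e(\delta_e)|A_e\cap B|=J|B|,\qquad\sum_ew_ef_e(\delta_e)\delta_e=2\pi J.\tag{B.3}$$

**Step 2: The current controls the crossing weight.** Take $u_i=e^{\mathrm i\psi_i}$ in (B.2). An edge with $\delta_e>\pi/2$ contributes at most $-w_e$, by (A.2). Any other edge contributes at most $4\pi w_ef_e(\delta_e)\delta_e$, by (A.3). Hence

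$$\sum_{\delta_e>\pi/2}w_e\le8\pi^2J\le80J.\tag{B.4}$$

If $J=0$, then (B.3), (B.4) and (A.1) force every $\delta_e$ to vanish. Since $G$ is connected, this contradicts our assumption. Therefore $J>0$.

Fix a regular $t$, and consider the edges with $t\in A_e$. By (A.1), those with $1/M\le\delta_e\le\pi/2$ have total weight at most $2J$. Those with $\delta_e<1/M$ satisfy $\sum w_e\delta_e\le2J/M$ and $\sum w_e/\delta_e\le\rho(t)$. Cauchy–Schwarz and (B.4) give

$$W(t)\le82J+\sqrt{2J\rho(t)/M}.$$

In particular, with $\tau_0=164J$,

$$W(t)>\tau_0\quad\Longrightarrow\quad\rho(t)\ge\frac{MW(t)^2}{8J}.\tag{B.5}$$

**Step 3: Stability requires volume.** We claim that

$$V(B)\ge\frac{JM}{5000m}\qquad\text{whenever }|B|\ge\frac{4\pi}3.\tag{B.6}$$

Let $\Theta:\mathbb T\to\mathbb T$ be a continuous piecewise linear map with slope $2\pi/|B|$ on $B$ and slope zero elsewhere. Set $u_i=e^{\mathrm i\Theta(\psi_i)}$ and $x_e=|A_e\cap B|$.

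The increment of $\Theta$ along $A_e$ lies between $x_e$ and $3x_e/2$, and so is at most $3\pi/2$. Since $0.3y\le2\sin(y/2)\le y$ on $[0,3\pi/2]$,

$$0.3x_e\le|u_i-u_j|\le1.5x_e.$$

Insert this vector in (B.2), and bound $f'_e$ using (A.4). Since $x_e\le\delta_e$, we obtain

$$\frac{0.09}{20m}\sum_ew_ef_e(\delta_e)\frac{x_e^2}{\delta_e}\le\frac{45}M\sum_ew_e\frac{x_e^2}{\delta_e^2}\le\frac{45}MV(B).$$

By Cauchy–Schwarz and (B.3),

$$\sum_ew_ef_e(\delta_e)\frac{x_e^2}{\delta_e}\ge\frac{(J|B|)^2}{2\pi J}\ge2J.$$

These two inequalities prove (B.6).

**Step 4: A large volume lies where the crossing weight is small.** Let $Z_\tau$ be the set of regular points with $W(t)\le\tau$. We claim that some $\tau>0$ satisfies

$$V(Z_\tau)\ge\frac{\tau M}{10^6m}.\tag{B.7}$$

If $|Z_{\tau_0}|\ge4\pi/3$, this follows from (B.6) with $\tau=\tau_0$. Otherwise, the sets

$$T_j=\{t:2^{j-1}\tau_0<W(t)\le2^j\tau_0\},\qquad j\ge1,$$

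have total length greater than $2\pi/3>2$. Some $j$ therefore satisfies $|T_j|\ge2^{1-j}$. For $\tau=2^j\tau_0$, inequality (B.5) gives

$$V(Z_\tau)\ge V(T_j)\ge2^{1-j}\,\frac{M4^{j-1}\tau_0^2}{8J}\ge\tau M.$$

This proves (B.7).

**Step 5: Cutting the circle partitions the graph.** Put $K=M/(4\cdot10^6m)$, and let $k$ be an integer with $2\le k\le K$.

The restriction of $V$ to $Z_\tau$ has no atoms. Choose $k$ points in the closure of $Z_\tau$ that divide this measure equally, and move them slightly into $Z_\tau$ if necessary. By (B.7), we obtain $k$ closed arcs $I_a$ that cover $\mathbb T$, have disjoint interiors, have their endpoints in $Z_\tau$, and satisfy

$$V(I_a)\ge2\tau K/k.$$

Let $S_a=\{i:\psi_i\in I_a\}$. Suppose that $A_e$ meets $I_a$ but $e$ has no endpoint in $S_a$. Then $A_e$ contains all of $I_a$, so such edges have total weight at most $\tau$. Hence $V(I_a)\le\operatorname{vol}(S_a)+\tau$, and

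$$\operatorname{vol}(S_a)\ge\tau K/k>0.$$

The sets $S_a$ thus form a partition into nonempty parts. If $e$ leaves $S_a$, then $A_e$ contains an endpoint of $I_a$. Therefore $\operatorname{cut}(S_a)\le2\tau$, and $kr_k\ge K/2$.

For $k>K$, we trivially have $k\max(1,r_k)>K$. It follows that

$$s(G)\ge K/2>10^{-7}M/m.$$

This proves the assertion about second-order points. Since $f_M$ is analytic, the convergence principle completes the proof. ∎

## C Proof of Theorem 2

Statement 3 implies statement 2 by Lemma 1(c) and Theorem 1. Statement 2 implies statement 1. Assume now that statement 1 holds for $f$ and $\varepsilon$, with $\mathcal G$ nonempty. Let $U(\delta)=\int_0^\delta f$. The energy $E$ is nonincreasing, and it tends to zero along any synchronizing trajectory.

**Step 1: $U$ is positive away from zero.** Suppose that $U(\delta_0)\le0$ for some $\delta_0\in(0,\pi]$. On a member of $\mathcal G$, place one node at $\delta_0$ and all others at zero. There are three cases.

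- If $U$ takes a negative value, choose $\delta_0$ accordingly. All nearby states have negative energy and cannot synchronize.
- If $U$ vanishes on $[0,\delta_0]$, an open set of states is stationary.
- Otherwise, $U\ge0$ and $U(\delta_1)>0$ for some $\delta_1\in(0,\delta_0)$. States near the chosen one have too little energy for an edge at the displaced node ever to reach phase distance $\delta_1$.

Each case contradicts statement 1. Hence $U>0$ away from zero, and there is $\gamma>0$ such that

$$U(\delta)\ge\gamma\big(\tfrac12-\cos\delta\big)\quad\text{for all }\delta.\tag{C.1}$$

**Step 2: A long network has an extension that traps a wave.** Since $U(\delta)=O(\delta^2)$, we can fix $k\ge5$ with $kU(2\pi/k)<\gamma/4$. Suppose that some $G\in\mathcal G$ satisfies

$$s(G)>\max\Big(k,\frac{4k^2\max U}{\varepsilon\gamma}\Big).\tag{C.2}$$

Then $k\le N$ and $r_k\ge s(G)/k$. Take a partition $S_1,\dots,S_k$ attaining $r_k$, with indices modulo $k$. Put $v=\min_a\operatorname{vol}(S_a)$, and let $p_i=d_i/\operatorname{vol}(S_a)$ for $i\in S_a$.

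Add weight $\varepsilon vp_ip_j/2$ between every $i\in S_a$ and $j\in S_{a+1}$. The degree of $i$ grows by $\varepsilon vp_i\le\varepsilon d_i$, so this is an $\varepsilon$-extension. On it, the state with phase $2\pi a/k$ on $S_a$ has energy

$$E\le\frac{\varepsilon v}2\,kU(2\pi/k)+\frac{kv}{2r_k}\max U<\frac{\varepsilon v\gamma}4.$$

The same strict bound holds for all nearby initial states and at all later times.

Let $R_a=\sum_{i\in S_a}p_ie^{\mathrm i\psi_i}$. By (C.1), the added links between $S_a$ and $S_{a+1}$ alone give

$$E\ge\frac{\varepsilon v\gamma}2\Big(\frac12-\Re(\bar R_aR_{a+1})\Big).$$

Thus $\Re(\bar R_aR_{a+1})>0$ for every $a$ along these trajectories. The sum of principal arguments $\sum_a\arg(\bar R_aR_{a+1})$ is therefore continuous and takes values in $2\pi\mathbb Z$. It equals $2\pi$ on an open set of initial states, whereas synchronization would force it to tend to zero.

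This contradicts statement 1. No member of $\mathcal G$ satisfies (C.2), which proves statement 3. ∎

## D Proof of Theorem 3

In this section, $c,c',C$ denote positive absolute constants whose values may change. We may assume that $M$ is large, by enlarging the constant in the theorem.

### D.1 Basic Formulas

Let $f_o$ be the odd part of $f$. On two nodes, the phase difference obeys $\dot\delta=-2f_o(\delta)$. If $f_o(\delta_0)\le0$ for some $\delta_0\in(0,\pi)$, the arc $[\delta_0,2\pi-\delta_0]$ is forward invariant. Then $f$ fails on a graph with $s=2$.

We may therefore assume that $f_o>0$ on $(0,\pi)$. Let $g=f_o'$, with positive and negative parts $g_+$ and $g_-$. After rescaling time,

$$\int_0^\pi g_+=\int_0^\pi g_-=1,\qquad\int_0^\eta g_-\le\int_0^\eta g_+\quad(0<\eta\le\pi).\tag{D.1}$$

The function $g$ is even and has at most $2M$ nonzero Fourier coefficients, each of modulus at most $2/\pi$. Hence $\|g\|_\infty\le2M$ and $\|g'\|_\infty\le2M^2$.

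For a probability density $\mu$ on $[0,\pi]$ and an integer $n\ge1$, define

$$\sigma_\mu(n)=\int_0^\pi g(\delta)(1-\cos n\delta)\mu(\delta)\,d\delta.$$

**Lemma 3.** *Let $\nu$ be the uniform density on an interval $H\subset[0,\pi]$, and let $0<\xi\le1$. Suppose that some probability density $\mu$ satisfies*

$$\inf_{n\ge1}\big(\sigma_\mu(n)+\xi\sigma_\nu(n)\big)>0.$$

*Then $f$ fails on a connected unweighted circulant graph with $s(G)\le C/(\xi|H|)$.*

**Proof.** The density $(\mu+\xi\nu)/(1+\xi)$ gives $1-\cos n\delta$ a mean of at least $\xi/4$ for $n\ge4/|H|$. Approximate this density in $L^1$ by a nonnegative even trigonometric polynomial $p$ with $\int_0^\pi p=1$, using Fejér means. The resulting errors are uniform in $n$. We can thus arrange that

$$\inf_{n\ge1}\sigma_p(n)>0,\qquad\int_0^\pi(1-\cos n\delta)p\ge\frac\xi5\quad\text{for }n\ge\frac4{|H|}.$$

Take a large odd $N>2(\deg p+M)$, and put $\delta_a=2\pi a/N$. For $1\le a<N/2$, include the pair $\pm a$ in a set $S\subset\mathbb Z_N$ independently with probability $p(\delta_a)/\max p$.

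For $|n|<N/2$, the functions $p$, $p(1-\cos n\delta)$ and $pg(1-\cos n\delta)$ have degree less than $N$. Their grid averages therefore equal their averages over $\mathbb T$. By Hoeffding's inequality and a union bound, there is a choice of $S$ for which all the corresponding sums are within $O(\sqrt{N\log N})$ of their means. For large $N$, this gives

$$\frac1{|S|}\sum_{a\in S}g(\delta_a)(1-\cos n\delta_a)>0\qquad(0<|n|<N/2),\tag{D.2}$$

$$\frac1{|S|}\sum_{a\in S}(1-\cos n\delta_a)\ge\frac\xi6\qquad(4/|H|\le|n|<N/2).\tag{D.3}$$

Let $G$ be the circulant graph with connection set $S$. Its normalized Laplacian eigenvalues are the averages in (D.3), taken over all $|n|<N/2$. By (D.2), only $n=0$ gives zero, so $G$ is connected. By (D.3), $\lambda_k\ge\xi/6$ for $k=\lfloor8/|H|\rfloor+2$. Lemma 1(a) now gives the bound on $s(G)$.

By symmetry, $\psi_j=2\pi j/N+\Omega t$ solves (1) for some $\Omega$. Its linearization has eigenvalues

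$$\frac1{|S|}\sum_{a\in S}f'(\delta_a)(e^{\mathrm in\delta_a}-1).$$

Since $S=-S$, their real parts for $n\ne0$ are the negatives of the averages in (D.2). This twisted state is asymptotically stable modulo rotation, so it attracts an open set. ∎

**Lemma 4.** *(a) If $P$ has positive measure and lies in an interval of length $\eta$, then*

$$\frac1{|P|}\int_P(1-\cos n\delta)\,d\delta\ge c|P|^2\min(n,1/\eta)^2.$$

*(b) Suppose that $g\le L$ on $[0,\eta]\subset[0,\pi]$ and $v=\int_0^\eta g_+>0$. Then some probability density $\mu$ satisfies*

$$\sigma_\mu(n)\ge c\,\frac{v^2}L\min(n,1/\eta)^2\qquad\text{for all }n\ge1.$$

**Proof.** (a) For $0<y\le\pi$, the points of the interval with $\operatorname{dist}(n\delta,2\pi\mathbb Z)\le y$ have measure at most $3y\max(\eta,1/n)$. Choose $y=|P|\min(n,1/\eta)/6$. On at least half of $P$, we then have $1-\cos n\delta\ge2y^2/\pi^2$.

(b) Let $P_t=\{\delta\in[0,\eta]:g(\delta)>t\}$. Since $v=\int_0^L|P_t|\,dt$, some $t>0$ satisfies $|P_t|\ge v/(2\sqrt{Lt})$. Take $\mu$ uniform on $P_t$ and apply (a). ∎

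### D.2 Proof

Put $\ell=\log M$, $\eta=M^{-1/10}$ and $L=\max g$. It suffices to meet the hypothesis of Lemma 3 with $\xi|H|\ge c\ell/M$. Lemma 4(b), applied on $[0,\pi]$, provides a density $\mu_0$ with

$$\sigma_{\mu_0}(n)\ge c/L\ge c'/M\quad\text{for all }n.\tag{D.4}$$

**Case 1: $L\le M/\ell$.** Take $H=[0,\pi]$, so that $\sigma_\nu\ge-1$ by (D.1). Then $\mu=\mu_0$ and $\xi=c'\ell/M$ work for small $c'$.

**Case 2: $L>M/\ell$, and $\delta^2g(\delta)>\ell/M$ for some $\delta\in(0,\eta)$.** Let $\mu_1$ be uniform on a subinterval of $(0,\eta)$ on which the second inequality holds. Then $\sigma_{\mu_1}(n)\ge\ell/(3M)$ for $n\le1/\eta$.

Since $\|g'\|_\infty\le2M^2$, there is an interval of length $1/(4M\ell)$ in $[0,\pi]$ on which $g\ge M/(2\ell)$. Let $\mu_2$ be uniform on it. For $n\ge1/\eta$, Lemma 4(a) gives

$$\sigma_{\mu_2}(n)\ge\frac{cM^{1/5}}{M\ell^3}\ge\frac\ell M.$$

Both $\sigma_{\mu_1}$ and $\sigma_{\mu_2}$ are nonnegative for all $n$. We conclude as in Case 1, with $\mu=(\mu_1+\mu_2)/2$.

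In the remaining cases, $g(\delta)\le\ell/(M\delta^2)$ on $(0,\eta)$. Put $v=\int_0^{M^{-1/2}}g_+$. By (D.1),

$$\int_0^\eta g_-\le\int_0^\eta g_+\le v+\ell M^{-1/2}.\tag{D.5}$$

**Case 3: $v\le M^{-1/4}$.** Take $H=[0,\eta]$. By (D.5), $\sigma_\nu\ge-4M^{-1/4}/\eta$. By (D.4), we may use $\mu=\mu_0$ and $\xi=c'\eta M^{-3/4}$. Then

$$\xi|H|=c'M^{-19/20}\ge c\ell/M.$$

**Case 4: $v>M^{-1/4}$.** Now (D.5) gives $\int_0^\eta|g|\le4v$. The kernel $\mathcal V=2F_{2M}-F_M$ has Fourier coefficient one at every frequency of modulus at most $M$. Thus

$$g(\delta)=\frac1{2\pi}\int_{-\pi}^\pi g(y)\mathcal V(\delta-y)\,dy,\qquad|\mathcal V(y)|\le C\min\Big(M,\frac1{My^2}\Big)\quad(|y|\le\pi).$$

For $0\le\delta\le M^{-1/2}$, split this integral at $|y|=\eta$ to obtain

$$g(\delta)\le CMv+\frac C{M\eta^2}\le CMv.$$

Lemma 4(b), applied on $[0,M^{-1/2}]$, gives a density $\mu$ with

$$\sigma_\mu(n)\ge\frac{cv}M\min(n,\sqrt M)^2.$$

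The interval $[M^{-1/2},\eta]$ contains at least $c\ell$ intervals of the form $[a,2a]$ with disjoint interiors. One of them, $H$, satisfies $\int_Hg_-\le Cv/\ell$. On $H$ we have $1-\cos n\delta\le2a^2\min(n,1/a)^2$, and $1/a\le\sqrt M$. Hence

$$\sigma_\nu(n)\ge-\frac{Cva}\ell\min(n,\sqrt M)^2.$$

Choose $\xi=c'\ell/(Ma)$ with $c'$ small. Then $\xi\le1$, the hypothesis of Lemma 3 holds, and $\xi|H|=c'\ell/M$.

The four cases prove the first assertion. A polynomial of degree $M$ that synchronizes all networks of length at most $s$ must therefore satisfy $s<CM/\log M$, which gives $M\ge cs\log s$. Theorem 1 supplies the matching upper bound. ∎

## E Proof of Theorem 4

Put $y_i=\bar q_ie^{-\mathrm i\omega_0t}z_i$. Equation (3) becomes

$$\dot y_i=\beta(1-|y_i|^2)y_i+\frac\kappa{d_i}\sum_jw_{ij}\sum_nb_n\bar y_i^{\,n-1}y_j^n.$$

This is the gradient flow $d_i\dot y_i=-\nabla_{y_i}\mathcal H$ on $\mathbb R^{2N}$, where

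$$\mathcal H=\frac\beta4\sum_id_i(1-|y_i|^2)^2-\kappa\sum_{e=\{i,j\}}w_e\,\Re\sum_n\frac{b_n}n(\bar y_iy_j)^n.$$

On the set $\max_i|y_i|\le2$, the coupling term and its derivative in $y_i$ are bounded by $C_M\kappa$, where $C_M$ depends only on $M$. For small $\kappa/\beta$, the vector field points strictly into this set at its boundary. By the convergence principle, almost every trajectory in it converges to a second-order point $y$ of $\mathcal H$.

Suppose that $|y_i|\le1/2$ at this point. The derivative of $\beta(1-|y_i|^2)y_i$ then has both eigenvalues at least $\beta/4$. For small $\kappa/\beta$, the corresponding diagonal block of the Hessian of $\mathcal H$ is negative definite, a contradiction. Hence $|y_i|>1/2$ for all $i$, and the equilibrium equation gives

$$\big||y_i|-1\big|\le2C_M\kappa/\beta.$$

Now hold these amplitudes fixed. The phases $\arg y_i$ form a second-order point of the phase energy $E$ with edge functions

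$$f_{ij}(\delta)=\sum_nb_n(|y_i||y_j|)^n\sin n\delta.$$

These functions are admissible once $\kappa/\beta$ is below a threshold that depends only on $M$. By Theorem 1, all $\arg y_i$ coincide. Returning to the variables $z_i$ gives the prescribed phase differences. ∎
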